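# Learning Regulators from Few Trajectories: When Stabilizability Implies Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy data may show that every consistent linear plant is stabilizable without providing one controller that stabilizes them all. We show that the gap between these two properties is governed by the number $r$ of recorded trajectories, whatever the order of the plant. States are measured exactly, and the process noise is bounded in spectral norm. Scale the state data to unit norm and let $\sigma$ be the margin by which they pass the Hautus test. With a sufficiently large weight, the soft-constrained LQR program of De Persis and Tesi stabilizes all consistent plants up to a noise level $\sigma^{r+1}$, divided by a factor that is polynomial in the number of samples for fixed $r$. It also does so up to a level $c_r\sigma^{3r+8}$, where $c_r$ depends only on $r$. The exponent $r+1$ cannot be lowered, even with dynamic linear time-invariant controllers. In particular, the optimal exponent for one trajectory is two.

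## 1 Introduction

Direct data-driven methods compute a feedback gain from measured inputs and states. For the Linear Quadratic Regulator (LQR), De Persis and Tesi (2021) proposed a semidefinite program in which a soft constraint promotes robustness to noise. Their guarantees are expressed through the solution of the program and through the unknown optimal controller. They point out that the data may come from one trajectory or from several, so that the plant need not be reset.

The number of trajectories plays no part in their analysis, since the program treats the samples as an unordered list of transitions. This paper asks whether it should: *does the fact that the samples lie on few trajectories tell us how much noise the program tolerates?*

*Stabilizability versus stabilization*

No method can guarantee stability if the data are consistent with an unstabilizable plant. For exact data, this possibility is excluded by a Hautus test (van Waarde et al., 2020). For noisy data, the matrix S-lemma and Petersen's lemma characterize the existence of a common gain with a common Lyapunov function (van Waarde et al., 2022a, 2023; Bisoffi et al., 2022). These are feasibility tests, and they do not say how far their threshold lies below the threshold for stabilizability.

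The distinction is studied by van Waarde et al. (2022b), and Peregudin and Dinh (2026a) quantify it for scalar plants. In dimension $n$, the gap can be exponential. Learning to stabilize can require exponentially many samples (Tsiamis et al., 2022). The matrix corona estimate of Treil and Wick (2005), applied to normalized data with Hautus margin $\sigma$, gives a tolerance of order $\sigma^{n+1}$ up to a logarithm.

Other work on regularized data-driven LQR concerns certainty equivalence (Dörfler et al., 2023) and statistical inconsistency (Zeng et al., 2024). To our knowledge, the gap has not been related to the number of trajectories.

*Our contribution*

Suppose that $T$ transitions are collected along $r$ trajectories and that the state data have unit norm.

1. *The exponent counts trajectories.* With a sufficiently large weight, the soft-constrained program tolerates noise of size $\sigma^{r+1}$, up to a factor polynomial in $T$ for fixed $r$. Persistency of excitation is not required.
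2. *A bound free of all dimensions.* It also tolerates noise of size $c_r\sigma^{3r+8}$, whatever the numbers of states, inputs and samples.
3. *Sharpness.* For each $r$, no exponent smaller than $r+1$ is possible in item 1. This remains true for exact data, single-input plants and dynamic linear time-invariant controllers.

Under the usual rank condition, we also obtain a bound on the relative LQR error that can be evaluated before solving the program.

The link between stabilization and Carleson's (1962) corona theorem is classical (Vidyasagar, 1985). The new observation is that consecutive samples reduce the corona problem from $n$ equations to $r$.

*Outline of the paper*

Section 2 collects auxiliary facts and Section 3 formulates the problem. Section 4 proves the main estimate (Theorem 1). Section 5 applies it to the program (Theorem 2), and Section 6 proves sharpness (Theorem 3). Section 7 concludes. Three proofs are in the appendix.

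## 2 Notation and auxiliary facts

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell_2$ norm of a sequence. We set $\sigma_{\min}(M):=\min_{|w|=1}|M^*w|$. If $M$ has full row rank, then $M^\dagger:=M^*(MM^*)^{-1}$.

A sequence $(g_k)_{k\ge0}\in\ell_2$ is identified with the function $\sum_k g_k\zeta^k$ in the Hardy space $\mathcal H_2$ of the unit disc. Matrix $\mathcal H_2$ norms use the Frobenius norm $\|\cdot\|_F$. The symbols $\partial,\bar\partial$ denote Wirtinger derivatives, and $dA$ is area measure.

The first lemma turns pointwise solutions of a linear equation into an analytic solution. It is a variant of the duality argument of Wolff, in the matrix form of Treil and Wick (2005).

**Lemma 1.** *Let $E(\zeta)$ be a polynomial matrix of full row rank for $|\zeta|\le1$. Put $h:=\det(EE^*)$ and*
$$
\omega:=\frac{\max_{|\zeta|\le1}h}{\min_{|\zeta|\le1}h},\qquad
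\kappa:=\frac1\pi\int_{|\zeta|<1}\partial\bar\partial\log h\,dA .
$$
*Let $y,f$ be polynomial vectors with $|E^\dagger y|\le|f|$ on the closed disc. Then $Ep=y$ has a solution $p\in\mathcal H_2$ with $\|p\|_2\le(1+\sqrt{\kappa\omega})\|f\|_2$.*

*Proof.* See the appendix. ∎

**Lemma 2.** *If $M\in\mathbb C^{j\times(j+1)}$ has diagonal entries $a$, superdiagonal entries $b$ and zeros elsewhere, then $\sigma_{\min}(M)\ge\max\{|a|,|b|\}/j$.*

*Proof.* Suppose $|a|\ge|b|$ and $a\ne0$. Deleting the last column leaves a triangular matrix whose inverse is a Neumann sum of $j$ terms, each of norm at most $1/|a|$. If $|b|>|a|$, delete the first column instead. ∎

## 3 Problem definition and data-driven formulation

### 3.1 The data and the program

Consider the plant
$$
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m .
$$
For a stabilizing gain $K$, let $J(K)$ be the squared $\mathcal H_2$ norm from $d$ to $(u,x)$ under $u=Kx$. Its minimizer is $K_{opt}$.

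We record $r$ trajectories with $T_1,\dots,T_r\ge1$ transitions, and put $T:=\sum_iT_i$ and $\ell:=\max_iT_i$. Inputs and initial states are arbitrary. The matrix $Y\in\mathbb R^{n\times(T+r)}$ lists all recorded states. Removing the last state of each trajectory gives $X_0$, and removing the first gives $X_1$. With $U_0$ and $D_0$ listing the inputs and disturbances,
$$
X_1=AX_0+BU_0+D_0,\qquad W_0:=\begin{bmatrix}U_0\\X_0\end{bmatrix}.
$$
The real plants consistent with the data at noise level $\delta$ form the set
$$
\Sigma(\delta):=\{(A',B'):\ \|X_1-A'X_0-B'U_0\|\le\delta\}.
$$

The soft-constrained program with weight $\alpha>0$ is
$$
\begin{aligned}
\min_{Q,P,L,V}\quad&\operatorname{trace}P+\operatorname{trace}L+\alpha\operatorname{trace}V\\
\text{subject to}\quad&X_1QP^{-1}Q^\top X_1^\top-P+I\preceq0,\quad P\succeq I,\quad X_0Q=P,\\
&L\succeq U_0QP^{-1}Q^\top U_0^\top,\quad V\succeq QP^{-1}Q^\top .
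\end{aligned}\tag{1}
$$
We denote its optimal value by $\overline\gamma$ and the resulting gain $U_0QP^{-1}$ by $\overline K$.

### 3.2 Two margins

Let $F(\zeta):=X_0-\zeta X_1$. The *Hautus margin* and the associated condition number are
$$
\sigma:=\min_{|\zeta|\le1}\sigma_{\min}(F(\zeta)),\qquad \chi:=\|Y\|/\sigma .
$$
Since $\sigma\le\sigma_{\min}(X_0)$, we have $\chi\ge1$, and $\sigma>0$ implies $n\le T$. For $n=1$ and exact data, $\sigma$ is the threshold for the existence of a common gain (Peregudin and Dinh, 2026a, Lemma 1). In general, it measures the stabilizability of the consistent plants together with the conditioning of $X_0$.

**Proposition 1.** *(i) If $\delta<\sigma$, every plant in $\Sigma(\delta)$ is stabilizable.*

*(ii) If $0<t\le\sigma_{\min}(X_0)$ and every plant in $\Sigma(\|D_0\|+t)$ is stabilizable, then $\sigma\ge t^4/(9\|Y\|^3)$.*

*Proof.* See the appendix. ∎

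The second margin concerns control design. Multiplication by $F$ on $\mathcal H_2$ is the operator
$$
(\mathcal Tg)_k=X_0g_k-X_1g_{k-1},\qquad g_{-1}=0,
$$
with adjoint $(\mathcal T^*\lambda)_k=X_0^\top\lambda_k-X_1^\top\lambda_{k+1}$. Define the *feedback margin*
$$
\mu:=\inf_{\|\lambda\|=1}\|\mathcal T^*\lambda\| .
$$
Real and complex sequences give the same value, and geometric sequences show that $\mu\le\sigma$. A related margin, which measures the certifiable noise level of a record, is used by Peregudin and Dinh (2026b).

Section 5 shows that $\mu$ controls the noise tolerated by (1). Our problem is therefore to bound $\mu$ from below in terms of $\sigma$. Without a restriction on $r$, no polynomial bound exists.

**Example 1.** Let $A$ be the upper Jordan block with eigenvalue $2$, and let $B=e_n$. Perform $n+1$ exact one-step experiments with $W_0=I$. Lemma 2 gives $\sigma\ge1/(3n)$, and $\|Y\|\le\sqrt{10}$.

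Let $X$ be the stabilizing solution of the LQR Riccati equation. Taking determinants in $A+BK_{opt}=(I+BB^\top X)^{-1}A$ gives $\|X\|\ge2^n-1$. For exact data, a solution of $\mathcal Tg=(x,0,\dots)$ defines a plant trajectory $(W_0g_k)$ starting at $x$. Hence $\|X\|\le\|W_0\|^2/\mu^2$, and so $\mu\le(2^n-1)^{-1/2}$.

## 4 Margins of trajectory data

Throughout this section $\sigma>0$. We first isolate $r$ equations that carry the whole dependence on $\zeta$. We then apply Lemma 1, and finally remove the dependence on $T$.

### 4.1 One equation per trajectory

Let $S(\zeta)\in\mathbb C^{(T+r)\times T}$ be block diagonal, with $i$th block having the columns $e_k-\zeta e_{k+1}$ for $k=0,\dots,T_i-1$. Let $Z(\zeta)\in\mathbb C^{r\times(T+r)}$ be block diagonal, with $i$th block $(\zeta^{T_i},\dots,\zeta,1)$. Then
$$
F=YS,\qquad \operatorname{im}S=\ker Z .\tag{2}
$$
The second identity follows from $ZS=0$ by counting dimensions. The blockwise recursion $g_k=p_k+\zeta g_{k-1}$ defines a polynomial left inverse $S^-$ of $S$.

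For $0<\rho\le1$, put $b_\rho:=\sum_{j=0}^\ell\rho^j$. On $|\zeta|\le\rho$,
$$
\|S\|\le2,\qquad\|S^-\|\le b_\rho,\qquad I\preceq ZZ^*\preceq b_\rho I .\tag{3}
$$

**Lemma 3.** *Let $\Pi_Y$ be the orthogonal projection onto $\ker Y$. For $|\zeta|\le\rho$,*
$$
(5\chi^2)^{-1}I_r\preceq Z\Pi_YZ^*\preceq b_\rho I_r .
$$

*Proof.* The upper bound follows from (3). Given $y\in\mathbb C^r$, write $Z^*y=Y^\top w+s$ with $s=\Pi_YZ^*y$. Applying $S^*$ gives $F^*w=-S^*s$, so $\sigma|w|\le2|s|$. Therefore
$$
|y|^2\le|Z^*y|^2=|Y^\top w|^2+|s|^2\le(4\chi^2+1)|s|^2\le5\chi^2|s|^2.\qquad∎
$$

Let $\mu_\rho$ be the feedback margin of the discounted pair $(X_0,\rho X_1)$, so that $\mu_1=\mu$.

**Lemma 4.** *We have $\sigma/\mu\le\sqrt T\,(5\ell+5)^{1+r/2}\chi^r$. Moreover, if $q\ge2$ is an integer and $\rho=1-1/q$, then*
$$
\sigma/\mu_\rho\le\Gamma_q:=4q^{3/2}(5q\chi^2)^{r/2}\sqrt{r\log(10q\chi^2)} .
$$

*Proof.* Set
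$$
E:=\begin{bmatrix}Y\\Z\end{bmatrix},\qquad h=\det(EE^*)=\det(YY^\top)\det(Z\Pi_YZ^*).
$$
Let $\omega_\rho$ and $\kappa_\rho$ be the quantities of Lemma 1 for $E(\rho\zeta)$. The first factor of $h$ is constant, so Lemma 3 gives
$$
\omega_\rho\le(5\chi^2b_\rho)^r.\tag{4}
$$

Let $x$ be a polynomial vector and $y:=(x,0)$, and evaluate all matrices at $\rho\zeta$. By (2), the vector $SF^\dagger x$ solves $Ep=y$ pointwise. Thus $|E^\dagger y|\le2|x|/\sigma$, and Lemma 1 provides $p\in\mathcal H_2$ with $Yp=x$ and $Zp=0$. Then $g:=S^-p$ satisfies $Sg=p$, hence $Fg=x$, and
$$
\|g\|_2\le\frac{2b_\rho}{\sigma}\big(1+\sqrt{\kappa_\rho\omega_\rho}\big)\|x\|_2 .
$$
Polynomials are dense in $\mathcal H_2$, so duality gives
$$
\sigma/\mu_\rho\le2b_\rho\big(1+\sqrt{\kappa_\rho\omega_\rho}\big).\tag{5}
$$

It remains to bound $\kappa_\rho$. By the Cauchy–Binet formula, $h$ is a sum of squared moduli of polynomials of degree at most $T$. Hence $\log h$ is subharmonic on $\mathbb C$, and its mean over $|\zeta|=\rho$ is a convex function of $\log\rho$ with slope at most $2T$. By Green's formula, this slope equals $2\kappa_\rho$ for $\rho\le1$. Consequently,
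$$
\kappa_1\le T,\qquad 2\kappa_\rho\log(\rho'/\rho)\le\log\omega_{\rho'}\quad(\rho<\rho'\le1).
$$

The first claim follows from (4) and (5) with $b_1=\ell+1$. For the second, take $\rho'=1-1/(2q)$. Then $b_\rho\le q$, $b_{\rho'}\le2q$ and $\log(\rho'/\rho)\ge1/(2q)$. Thus $\kappa_\rho\le qr\log(10q\chi^2)$, and (5) applies again. ∎

### 4.2 Removing the dependence on the length

The discounted estimate controls the first $q$ terms of a sequence. We control the remaining terms by an exponential weight, in the manner of Combes and Thomas (1973).

**Lemma 5.** *Suppose $\|Y\|=1$. For every integer $q\ge2$ and every $\lambda\in\ell_2$,*
$$
\|\lambda\|\le11\chi^2\Gamma_q\big(\|\mathcal T^*\lambda\|+e^{-q/(2\chi)}\|\lambda\|\big).
$$

*Proof.* Put $g:=\mathcal T^*\lambda$, and let $\eta$ denote the expression in parentheses. Define $w_k:=(1-\sigma/2)^{\max\{q-k,0\}}$. Let $\nu_k:=w_k\lambda_k$ for $k\ge0$ and $\nu_k:=0$ for $k<0$.

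Consider the two-sided sequence $X_0^\top\nu_k-X_1^\top\nu_{k+1}$. By Plancherel's theorem, its norm is at least $\sigma\|\nu\|$. It equals $-X_1^\top\nu_0$ at $k=-1$, and for $k\ge0$ it equals
$$
w_kg_k-(w_{k+1}-w_k)X_1^\top\lambda_{k+1}.
$$
Since $0\le w_{k+1}-w_k\le\sigma w_{k+1}/2$ and $w_0\le e^{-q/(2\chi)}$, we obtain $\sigma\|\nu\|\le\eta+\sigma\|\nu\|/2$. Hence
$$
\Big(\sum_{k\ge q}|\lambda_k|^2\Big)^{1/2}\le\|\nu\|\le2\chi\eta.\tag{6}
$$

Now let $\rho=1-1/q$. Put $\tilde\lambda_k:=\rho^{-k}\lambda_k$ for $k<q$ and $\tilde\lambda_k:=0$ afterwards. The sequence $X_0^\top\tilde\lambda_k-\rho X_1^\top\tilde\lambda_{k+1}$ equals $\rho^{-k}g_k$ for $k<q-1$. It equals $\rho^{1-q}(g_{q-1}+X_1^\top\lambda_q)$ at $k=q-1$ and vanishes afterwards. As $\rho^{1-q}\le3$, Lemma 4 and (6) give
$$
\Big(\sum_{k<q}|\lambda_k|^2\Big)^{1/2}\le\|\tilde\lambda\|\le3\chi\Gamma_q(\|g\|+|\lambda_q|)\le9\chi^2\Gamma_q\eta .
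$$
Adding (6) proves the claim. ∎

These lemmas yield the main estimate.

**Theorem 1.** *Let the data consist of $r$ trajectories and suppose $\sigma>0$. Then*
$$
\mu\ge\frac{\sigma}{\sqrt T\,(5\ell+5)^{1+r/2}\,\chi^r}
\qquad\text{and}\qquad
\mu\ge\frac{\sigma}{C_r\,\chi^{3+3r/2}},\tag{7}
$$
*where $C_r$ depends only on $r$.*

*Proof.* The first bound is in Lemma 4. For the second, scale the data so that $\|Y\|=1$. Below, $C_r$ may change from line to line.

Take $q=\lceil c\chi\log(2\chi)\rceil$ with $c\ge3$. Then $q\le2c\chi^2$ and $\Gamma_q\le C_r(q\chi)^{r+2}$, so
$$
11\chi^2\Gamma_qe^{-q/(2\chi)}\le C_r\,c^{r+2}(2\chi)^{3r+8-c/2}.
$$
Since $2\chi\ge2$, a choice of $c$ depending only on $r$ makes this at most $1/2$. Lemma 5 then gives $1/\mu\le22\chi^2\Gamma_q$. Therefore
$$
\sigma/\mu\le22\chi\Gamma_q\le C_r\,\chi^{(3r+5)/2}(\log2\chi)^{(r+4)/2}\le C_r\,\chi^{3+3r/2}.\qquad∎
$$

### 4.3 Discussion

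Theorem 1 does not say that one trajectory is a better experiment than several, since appending data can only increase both margins. It says that with few trajectories the Hautus test is a reliable indicator of what feedback can achieve.

For the plant of Example 1, the $n+1$ short experiments give $\chi\le10n$, although $\mu$ is exponentially small. A single trajectory cannot conceal this difficulty. Any exact trajectory of that plant has $\|W_0\|\le5\|Y\|$, so
$$
2^n-1\le25\|Y\|^2/\mu^2\le25C_1^2\chi^{11},
$$
whatever its input, initial state and length.

## 5 Stability and performance analysis

We now relate (1) to $\mu$. Put
$$
R:=W_0^\top W_0+\alpha I,\qquad\theta:=\big(1+\|W_0\|^2/\alpha\big)^{1/2}.
$$

**Lemma 6.** *Suppose $\mu>0$. Then (1) has an optimal solution, and $G:=QP^{-1}$ is the same for all optimal solutions. The matrix $X_1G$ is Schur stable. The function $\Phi(\zeta):=G(I-\zeta X_1G)^{-1}$ minimizes $\|R^{1/2}\Phi\|_2^2$ among the $\mathcal H_2$ solutions of $F\Phi=I$, and the minimum is $\overline\gamma$. Moreover,*
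$$
\|R^{1/2}\Phi\|_\infty\le\frac{2\theta\sqrt\alpha}{\mu}\min\Big\{n,\frac{\theta\|Y\|}{\mu}\Big\}.
$$

*Proof.* See the appendix. ∎

The next result follows by a small-gain argument on closed-loop responses, of the kind used by Dean et al. (2020).

**Theorem 2.** *Suppose $\sigma>0$ and $\|D_0\|\le\delta$. Let $\underline\mu$ be either lower bound in (7), and assume*
$$
\varepsilon:=\frac{2\theta\delta}{\underline\mu}\min\Big\{n,\frac{\theta\|Y\|}{\underline\mu}\Big\}<1 .
$$

*(i) The gain $\overline K$ stabilizes the plant, and $J(\overline K)\le\overline\gamma/(1-\varepsilon^2)$.*

*(ii) If also $\operatorname{rank}W_0=n+m$, then with $\beta:=\alpha/\sigma_{\min}(W_0)^2$,*
$$
\frac{J(\overline K)}{J(K_{opt})}\le\frac{\big(\sqrt{1+\beta}+\varepsilon\sqrt\beta\big)^2}{1-\varepsilon^2}.
$$

*Proof.* Lemma 6 gives $\delta\|R^{1/2}\Phi\|_\infty\le\varepsilon\sqrt\alpha$, and hence $\delta\|\Phi\|_\infty\le\varepsilon$. Since $A+B\overline K=(X_1-D_0)G$,
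$$
I-\zeta(A+B\overline K)=(I+\zeta D_0\Phi)(I-\zeta X_1G).
$$
Both factors are invertible on the closed disc, which proves stability.

The function $\Phi_t:=G(I-\zeta(A+B\overline K))^{-1}$ satisfies $\Phi_t=\Phi-\zeta\Phi D_0\Phi_t$ and $J(\overline K)=\|W_0\Phi_t\|_2^2$. With $b:=\sqrt\alpha\|\Phi_t\|_2$, the Cauchy–Schwarz and triangle inequalities give
$$
\sqrt{(1-\varepsilon^2)J(\overline K)}+\varepsilon b\le\sqrt{J(\overline K)+b^2}=\|R^{1/2}\Phi_t\|_2\le\sqrt{\overline\gamma}+\varepsilon b .
$$
This proves (i). For (ii), let
$$
\Phi_o:=W_0^\dagger\begin{bmatrix}K_{opt}\\I\end{bmatrix}\big(I-\zeta(A+BK_{opt})\big)^{-1}.
$$
Then $\|W_0\Phi_o\|_2^2=J(K_{opt})$, $\alpha\|\Phi_o\|_2^2\le\beta J(K_{opt})$ and $F\Phi_o=I-\zeta D_0\Phi_o$. Thus $\Phi_o+\zeta\Phi D_0\Phi_o$ is a right inverse of $F$. By the minimality in Lemma 6,
$$
\sqrt{\overline\gamma}\le\big(\sqrt{1+\beta}+\varepsilon\sqrt\beta\big)\sqrt{J(K_{opt})}.
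$$
Combining this with (i) proves (ii). ∎

The hypothesis and the bound in (ii) involve only the data, $\alpha$ and $\delta$. A small weight reduces $\beta$, while a large weight reduces $\varepsilon$. For $\alpha\ge\|W_0\|^2$ we have $\theta\le\sqrt2$, and applying Theorem 2 to each consistent plant gives the following.

**Corollary 1.** *Suppose $\sigma>0$ and $\alpha\ge\|W_0\|^2$. The gain $\overline K$ stabilizes every plant in $\Sigma(\delta)$ if*
$$
\frac{\delta}{\|Y\|}\le\frac{\chi^{-(r+1)}}{3n\sqrt T\,(5\ell+5)^{1+r/2}}
\qquad\text{or}\qquad
\frac{\delta}{\|Y\|}\le c_r\,\chi^{-(3r+8)},
$$
*where $c_r>0$ depends only on $r$. For one trajectory, it suffices that*
$$
\delta\le\frac{\sigma^2}{95\,nT^2\|Y\|}.
$$

Together with Proposition 1, this answers the question of the introduction. Take one trajectory with $\|Y\|=1$ and $\sigma_{\min}(X_0)\ge t>0$. If $\Sigma(\|D_0\|+t)$ contains an unstabilizable plant, no controller of any kind can be certified at that level. Otherwise (1), with $\alpha\ge\|W_0\|^2$, tolerates noise of size $ct^8/(nT^2)$ for an absolute constant $c>0$.

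**Remark 1 (Other designs).** Since $\delta\|\Phi\|_\infty<1$, the bounded real lemma provides a common quadratic Lyapunov function. Corollary 1 is therefore also a sufficient condition for informativity for quadratic stabilization.

**Remark 2 (Averaging).** De Persis and Tesi reduce noise by averaging experiments of equal length. The average is a single trajectory. All our bounds thus hold with $r=1$ and the margins of the averaged data, however many experiments were performed.

## 6 Sharpness of the exponent

The construction below adapts the corona lower bounds of Tolokonnikov (1981) and Treil (2004). We realize such an example as plant data and show that the obstruction persists for real perturbations.

**Theorem 3.** *Fix integers $r,N\ge1$ and let $n=r(N+1)-1$. There is a bounded family of single-input plants of order $n$, each with $r$ exact trajectories of $N+1$ transitions, for which $\|Y\|=1$ and $\sigma>0$ is arbitrarily small, with the following property. If one finite-dimensional linear time-invariant controller internally stabilizes every plant in $\Sigma(\delta)$, then*
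$$
\delta\le C\sigma^{\,r+1-1/N},
$$
*where $C$ depends only on $r$ and $N$.*

*Proof.* All constants below depend only on $r$ and $N$, and $a>0$ is small.

*The data.* Let
$$
\varphi(\zeta):=\zeta\big(\zeta-\tfrac12\big)^N,\qquad\psi(\zeta):=\big(\zeta-\tfrac12-a\big)^N .
$$
Let $M(\zeta)$ be the $r\times(r+1)$ bidiagonal matrix with diagonal $\varphi$ and superdiagonal $\psi$. Its entries have degree at most $N+1$, so $M(\zeta)=Z(\zeta)\Omega$ for a unique real matrix $\Omega$.

At $a=0$, the $i$th entry of $Mc$ is $\psi\cdot(\zeta c_{i-1}+c_i)$, where $c=(c_0,\dots,c_r)$. Hence $\Omega$ has full column rank, uniformly for small $a$. Choose $Y$ with orthonormal rows and $\ker Y=\operatorname{im}\Omega$. It has $T-1=n$ rows.

By (2), $\ker X_0$ is isomorphic to $\ker M(0)$, which is one-dimensional, also at $a=0$. Thus $X_0$ has full row rank, uniformly for small $a$. Let $U_0$ be a unit row orthogonal to the rows of $X_0$, and set $[B\ \ A]:=X_1W_0^{-1}$. These plants are bounded and generate the data with $D_0=0$.

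*The Hautus margin.* On the closed disc, $\max\{|\varphi|,|\psi|\}\ge(a/2)^N/4$. By Lemma 2, for each $x$ and each $|\zeta|\le1$ we can solve $Mc=-ZY^\top x$ with $|c|\le Ca^{-N}|x|$. Then $p:=Y^\top x+\Omega c$ lies in $\ker Z$, and $FS^-p=x$. Hence $\sigma\ge a^N/C$.

Conversely, $\|M(1/2)\|=a^N$ gives $\|Z(1/2)\Pi_Y\|\le Ca^N$. Lemma 3 then yields $\sigma\le Ca^N$.

*A bound on the closed loop.* Suppose that a controller stabilizes $\Sigma(\delta)$, with $\delta>0$. For the plant $(A,B)$, let $\Theta(\zeta)$ map $x(0)$ to $\sum_k(u(k),x(k))\zeta^k$, the controller starting at rest. Then $\Phi:=W_0^{-1}\Theta$ is analytic on the closed disc, and $F\Phi=I$.

For real $D$ with $\|D\|\le\delta$, the plant $(X_1-D)W_0^{-1}$ belongs to $\Sigma(\delta)$. Its closed loop is stable only if $\det(I+\zeta D\Phi)\ne0$ on the disc. Taking $D=\tau e_ie_j^\top$ with $|\tau|\le\delta$, we see that $\delta\zeta\Phi_{ji}(\zeta)$ omits $(-\infty,-1]\cup[1,\infty)$.

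The map $2\zeta/(1+\zeta^2)$ sends the disc conformally onto the complement of these rays. Schwarz's lemma therefore gives
$$
|\Phi_{ji}(\zeta)|\le\frac{2}{\delta(1-|\zeta|^2)}.\tag{8}
$$

*The obstruction.* Let $p_*$ be the last coordinate vector of $\mathbb R^{T+r}$, so that $Zp_*=e_r$. The vector $p_*-S\Phi Yp_*$ lies in $\ker Y$ and thus equals $\Omega c(\zeta)$, with $c$ analytic. By (8), $|c|\le C(1+1/\delta)$ for $|\zeta|\le3/4$. Applying $Z$ gives $Mc=e_r$, that is,
$$
\varphi c_{i-1}+\psi c_i=0\quad(1\le i<r),\qquad\varphi c_{r-1}+\psi c_r=1 .
$$
Eliminating $c_1,\dots,c_{r-1}$ gives
$$
\psi^rc_r+(-1)^{r-1}\varphi^rc_0=\psi^{r-1}.
$$
So $c_r-1/\psi$ vanishes to order at least $rN$ at $\zeta=1/2$. The Taylor coefficient of $1/\psi$ of order $rN-1$ at that point has modulus at least $a^{1-(r+1)N}$. Cauchy's estimate for $c_r$ on $|\zeta-1/2|=1/4$ gives
$$
a^{1-(r+1)N}\le C(1+1/\delta).
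$$
For small $a$, it follows that $\delta\le Ca^{(r+1)N-1}\le C\sigma^{r+1-1/N}$. ∎

In these examples every consistent plant is stabilizable for $\delta<\sigma$. Since $N$ is arbitrary, the exponent $r+1$ in Corollary 1 cannot be reduced, even if the prefactor may depend arbitrarily on $n$, $T$ and $r$.

## 7 Concluding remarks

For data collected along a fixed number of trajectories, the Hautus margin gives a polynomial guarantee on the noise tolerated by the soft-constrained LQR program. When factors polynomial in the data length are allowed, the optimal exponent is the number of trajectories plus one.

We do not claim that the powers of $T$, the fourth power in Proposition 1, or the exponent $3r+8$ are optimal. The best exponent in a bound independent of both $n$ and $T$ lies between $r+1$ and $3r+8$, and its value remains open.

## Appendix

*Proof of Lemma 1.* Let $p_0:=E^\dagger y$ and $\Pi:=I-E^\dagger E$. Differentiation gives $\bar\partial E^\dagger=\Pi E'^*(EE^*)^{-1}$ and $\partial\log h=\operatorname{trace}(E'E^\dagger)$. Hence
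$$
\bar\partial p_0=(E^\dagger E'\Pi)^*p_0,\qquad\partial\bar\partial\log h=\|E^\dagger E'\Pi\|_F^2 .
$$
For a polynomial row vector $v$, Stokes' theorem gives
$$
\mathcal L(v):=\frac1{2\pi i}\oint vp_0\,d\zeta=\frac1\pi\int v\,\bar\partial p_0\,dA .
$$
By the Cauchy–Schwarz inequality,
$$
|\mathcal L(v)|^2\le\frac\kappa\pi\int|v\Pi|^2|f|^2\,dA .
$$

Let $s$ be the polynomial vector of minors of $\begin{bmatrix}E\\v\end{bmatrix}$ that use all its rows. The Schur complement and Cauchy–Binet formulas give $|s|^2=h\,|v\Pi|^2$. We also have the inequality of Carleman (1921), which follows from Cauchy–Schwarz on Taylor coefficients:
$$
\frac1\pi\int|s|^2|f|^2dA=\sum_j\frac1{j+1}\Big|\sum_{i=0}^js_i\otimes f_{j-i}\Big|^2\le\|s\|_2^2\|f\|_2^2 .
$$
It follows that $|\mathcal L(v)|\le\sqrt{\kappa\omega}\,\|f\|_2\,\|v\Pi\|_{L^2}$, where $L^2$ refers to normalized measure on the circle.

By the Riesz representation theorem, there is $p_1\in L^2$ of norm at most $\sqrt{\kappa\omega}\|f\|_2$ such that $\mathcal L(v)=\frac1{2\pi i}\oint v\Pi p_1\,d\zeta$ for all $v$. The negative Fourier coefficients of $p:=p_0-\Pi p_1$ therefore vanish, so $p\in\mathcal H_2$. Finally, $E\Pi=0$ gives $Ep=y$, and the norm bound follows from the triangle inequality. ∎

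*Proof of Proposition 1.* (i) If $(A',B')$ is not stabilizable, there are a unit vector $w$ and a number $|z|\ge1$ with $w^*A'=zw^*$ and $w^*B'=0$. Then
$$
|w^*(X_1-A'X_0-B'U_0)|=|z|\,|w^*F(1/z)|\ge\sigma .
$$

(ii) Scale so that $\|Y\|=1$, whence $t\le1$. Let $W$ be real with orthonormal columns, and let $\Lambda$ be real with spectral radius at least one. The plant
$$
A'=(I-WW^\top)A+W\Lambda W^\top,\qquad B'=(I-WW^\top)B
$$
is not stabilizable. Its residual is $(I-WW^\top)D_0+W(W^\top X_1-\Lambda W^\top X_0)$. The hypothesis thus implies
$$
\|W^\top X_1-\Lambda W^\top X_0\|>t.\tag{9}
$$
In particular, for real unit $w$ and real $\zeta\in[-1,1]$,
$$
|w^\top F(\zeta)|\ge\max\{t|\zeta|,\ t-|\zeta|\}\ge t^2/2.\tag{10}
$$

We may assume $\sigma\le t/2$. Choose $|\zeta|\le1$ and a complex unit vector $w=w_1+iw_2$ with $|w^\top F(\zeta)|=\sigma$. After a change of phase, $w_1\perp w_2$ and $b:=|w_2|\le|w_1|$. Note that $|\zeta|\ge t-\sigma\ge t/2$.

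Taking real parts gives $|w_1^\top F(\operatorname{Re}\zeta)|\le\sigma+b$. By (10), $t^2/(2\sqrt2)\le\sigma+b$.

If $b>0$, take $W=[\,w_1/|w_1|\ \ w_2/b\,]$. The real and imaginary parts of $w^\top(X_1-\zeta^{-1}X_0)$ provide a real $\Lambda$ with eigenvalues $1/\zeta$ and $1/\bar\zeta$, for which the left side of (9) is at most $\sigma/(b|\zeta|)$. So in all cases $b\le2\sigma/t^2$. Therefore $t^2/(2\sqrt2)\le3\sigma/t^2$, which gives $\sigma\ge t^4/9$. ∎

*Proof of Lemma 6.* Let $\tilde X_i:=X_iR^{-1/2}$, and let $\tilde{\mathcal T}$ be the corresponding operator. Its margin satisfies $\tilde\mu\ge\mu/(\theta\sqrt\alpha)$, and $\|\tilde X_0\|\le\|Y\|/\sqrt\alpha$.

*The minimizer.* The minimum-norm solution of $\tilde{\mathcal T}g=(x,0,\dots)$ is $g=\tilde{\mathcal T}^*\lambda$, where $\lambda=(\tilde{\mathcal T}\tilde{\mathcal T}^*)^{-1}(x,0,\dots)$. Write $g_0=\tilde Gx$ and $\lambda_0=Hx$, and put $A_c:=\tilde X_1\tilde G$. Then
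$$
\tilde X_0\tilde G=I,\qquad0\prec H\preceq\tilde\mu^{-2}I,\qquad\|g\|^2=x^\top Hx .
$$
The shifted sequences $(g_{k+1})$ and $(\lambda_{k+1})$ satisfy the same equations with $x$ replaced by $A_cx$. By uniqueness,
$$
g_k=\tilde GA_c^kx,\qquad\lambda_k=HA_c^kx,\qquad H-A_c^\top HA_c=\tilde G^\top\tilde G .
$$
Since $A_c^kx=\tilde X_0g_k\to0$, the matrix $A_c$ is Schur stable. Set $G:=R^{-1/2}\tilde G$. The corresponding $\Phi$ is the unique minimizer described in the lemma.

*The program.* A feasible point of (1) gives $G':=QP^{-1}$ with $X_0G'=I$. The matrix $A':=X_1G'$ is Schur stable, and $P\succeq\sum_kA'^k(A'^k)^\top$. The cost is therefore at least
$$
\operatorname{trace}(RG'PG'^\top)\ge\|R^{1/2}G'(I-\zeta A')^{-1}\|_2^2 .
$$
Since $G'(I-\zeta A')^{-1}$ is a right inverse of $F$, this is at least $\|R^{1/2}\Phi\|_2^2$, with equality only if $G'=G$. Equality is attained by $P=\sum_kA_c^k(A_c^k)^\top$ and $Q=GP$, with $L$ and $V$ at their lower bounds.

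*The $\mathcal H_\infty$ bounds.* Let $\tilde\Phi:=R^{1/2}\Phi$ and $\Xi:=(I-\zeta A_c)^{-1}=\tilde X_0\tilde\Phi$. On the unit circle,
$$
\tilde\Phi^*\tilde\Phi=H\Xi+\Xi^*H-H.\tag{11}
$$
Hence $\|\tilde\Phi\|_\infty\le2\|H\|\|\tilde X_0\|\le2\sqrt\alpha\,\theta^2\|Y\|/\mu^2$.

For the other bound we use the argument behind the classical Hankel singular value estimate (Glover, 1984; Boyd and Doyle, 1987). The matrix $C:=H^{1/2}A_cH^{-1/2}$ is a stable contraction. On the circle, the right side of (11) equals $\Psi\Psi^*$, where
$$
\Psi:=H^{1/2}(I-\zeta C)^{-1}(I-CC^\top)^{1/2}.
$$
Put $O_k:=H^{1/2}C^k$ and $N_k:=C^k(I-CC^\top)^{1/2}$. The inequality $\tilde\mu\|\lambda\|\le\|g\|$ gives $\sum_kO_k^\top O_k\preceq\tilde\mu^{-2}I$, while $\sum_kN_kN_k^\top=I$ by telescoping. The even and odd Taylor coefficients of $\Psi$ are $O_kN_k$ and $O_{k+1}N_k$. Thus
$$
\|\tilde\Phi\|_\infty=\|\Psi\|_\infty\le\sum_k\big(\|O_k\|_F+\|O_{k+1}\|_F\big)\|N_k\|_F\le\frac{2n}{\tilde\mu}\le\frac{2n\theta\sqrt\alpha}{\mu}.\qquad∎
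$$
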